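\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\mex}{\mu_{\rm ex}}
\newcommand{\miid}{\mu_{\rm iid}}
\newcommand{\mrow}{\mu_{\rm row}}

\title{Calibration Count Reuse:\\Short Cycles Determine Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A conformal score may depend on the label counts of the sample that calibrates it. Chopra (2026) gave a sufficient condition for such a score to keep its coverage. The accompanying converses concern one map shared by all $K$ classes, range over all sample sizes and exchangeable laws, and need $K\alpha\geq1$. We give a condition that is necessary and sufficient at each sample size $n$ and level $\alpha$, for every $K$ and arbitrary dependence on the counts. It forbids cycles of at most $\lfloor(n+1)\alpha\rfloor+1$ observations in which each, when it is the query, is less conforming than the next. Necessity assumes that the base score can vary freely, as it can for normalized weights and additive penalties. The criterion has closed forms for class-specific maps and admits new valid rules, including every penalty that is the gradient of a convex function of the counts. For $K\geq3$, monotonicity of a shared map is necessary at every $\alpha$, already under iid sampling. When $1/\alpha$ is an integer, it remains necessary if each base score is computed from its own observation alone. Two classes behave differently, and we determine their iid criterion. We also find the exact worst-case coverage of count reuse.
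\end{abstract}

\section{Introduction}
Suppose that a nonconformity score is adjusted by the class frequencies of the calibration sample. Every calibration label enters those frequencies and the query label does not, so the usual rank argument is unavailable. Which adjustments nevertheless give coverage $1-\alpha$?

\citet[Theorem~1]{chopra2026} proved that a \emph{transfer condition} suffices: moving a count into the scored class never lowers its score. That theorem also shows that monotonicity is necessary for a separable map, or a normalized weight function, shared by all classes. These converses assume $K\alpha\geq1$, use laws that are not iid, and choose the sample size to fit the offending step. The paper lists what is left undecided: a fixed sample size, iid sampling, class-specific maps, and general coupled scores.

We treat all four. Say that one observation \emph{beats} another if it has the larger score when it serves as the query. Theorem~\ref{thm:main} shows that, for any rule with a freely variable base score, validity is equivalent to the absence of short cycles in this relation. When the base score enters additively, the transfer condition requires each of certain gains to be nonpositive. The exact criterion requires this only of their sums around short cycles. The difference produces valid rules that violate the transfer condition, including ones in which a class weight grows exponentially with its count.

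An iid law cannot fix the class counts, so a harmful step at one count may be offset by conservative steps at nearby counts. Theorem~\ref{thm:iid} shows that, with at least three classes, this never rescues a nonmonotone shared map. Theorem~\ref{thm:two} shows exactly when it does rescue a rule with two classes. We begin with a small example and end with worst-case bounds.

\section{A three class cycle}\label{sec:toy}
Take three classes, indexed modulo three, and the score $s+c_{h-1}-c_{h+1}$ for class $h$. Here $s$ is a real base score and $c$ holds the calibration counts. Consider $21$ observations, seven in each class. One observation $z_h$ of each class has $s=0$, and the other $18$ have $s=-2$. A uniformly chosen observation is the query. At nominal $90\%$, its label is excluded when at least $19$ calibration scores lie strictly below its own.

\begin{figure}[ht]
\centering
\begin{tabular}{ccccc}
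\toprule
Query & Counts $c$ & Scores of $(z_1,z_2,z_3)$ & Scores below the query & Decision\\
\midrule
$z_1$ & $(6,7,7)$ & $(0,-1,1)$ & $z_2$ and the $18$ others & Exclude\\
$z_2$ & $(7,6,7)$ & $(1,0,-1)$ & $z_3$ and the $18$ others & Exclude\\
$z_3$ & $(7,7,6)$ & $(-1,1,0)$ & $z_1$ and the $18$ others & Exclude\\
\bottomrule
\end{tabular}
\caption{\textbf{Three exclusions where two are allowed.} Each $z_h$ beats the next one, and coverage is $18/21$.}
\end{figure}

Under this rule no two observations can beat each other, so the failure needs all three classes. The theorem below shows that, at nominal $90\%$, the rule is valid for every $n\leq18$ and invalid for every $n\geq19$.

\section{Setup and an exact validity criterion}\label{sec:setup}
\paragraph{Scores and sets.} We keep the model of \citet{chopra2026}. There are $K\geq2$ classes, $n\geq1$ calibration pairs $(X_i,Y_i)$, and a query $(X_*,Y_*)$. Each observation carries a mark $V_i(h)$ for each class $h$, computed from features only. A \emph{rule} is a family of real measurable maps $\Psi_h(v,c)$, where $c$ is the vector of calibration label counts. For $\alpha\in(0,1)$ put
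\[
N=n+1,\qquad k=\lceil N(1-\alpha)\rceil,\qquad L=N-k=\lfloor N\alpha\rfloor .
\]
The prediction set is
\[
C_E=\bigl\{h:\ \#\{i\leq n:\Psi_{Y_i}(V_i(Y_i),c)<\Psi_h(V_*(h),c)\}<k\bigr\}.
\]

\paragraph{Three sampling models.} Let $\mex$ be the supremum of $\Pr\{Y_*\notin C_E\}$ over all exchangeable laws and all marks that are permutation equivariant functions of the $N$ pooled features. As in the earlier paper, the features are unrestricted and may determine the label. The rule is \emph{valid} at $(n,\alpha)$ if $\mex\leq\alpha$. Let $\miid$ be the same supremum over iid laws. Let $\mrow$ be the supremum over iid laws with \emph{rowwise} marks, meaning that $V_i(h)$ is a fixed function of $X_i$, as for a pretrained classifier. Thus $\mrow\leq\miid\leq\mex$.

\paragraph{Families of rules.} A rule is \emph{separable} if $\Psi_h(v,c)=\phi_h(v,c_h)$. It is a \emph{location} rule if its mark is a pair $(s,v)$, with $s$ ranging over $\R$, and its score is $s+\Gamma_h(v,c)$. A \emph{normalized} rule has a positive vector $A$ as its mark, positive weight functions $f_h$, and score $-p_h$, where $p_h=A_hf_h(c_h)/\sum_lA_lf_l(c_l)$. Replacing $-p_h$ by $\log\{(1-p_h)/p_h\}$ changes no comparison. We therefore treat it as the location rule with
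\begin{equation}\label{eq:odds}
s=-\log A_h,\qquad v=(A_l)_{l\neq h},\qquad \Gamma_h(v,c)=\log\sum_{l\neq h}A_lf_l(c_l)-\log f_h(c_h).
\end{equation}

Our converses use one assumption. A rule has a \emph{free base} if there is an open interval $I$ with the following property. For each class $h$ and mark $v$, there is a measurable path of marks $(v^s)_{s\in\R}$ with $v^0=v$ such that $s\mapsto\Psi_h(v^s,c)$ is an increasing bijection from $\R$ onto $I$ for every $c$. Such a bijection is continuous. Every location rule has a free base, and so does every score $s\,G_h(c)$ with $s\in(0,\infty)$ and $G_h>0$. The assumption places no restriction on how the counts interact.

\paragraph{Rows, bags, and cycles.} Coverage depends only on true-label marks. A \emph{row} is a pair $z=(v,h)$, and we write $T_c(z)=\Psi_h(v,c)$. A \emph{bag} is a list of $N$ rows, and $D$ denotes its label counts. For rows whose labels lie in the support of $D$, a row $z$ of class $a$ \emph{beats} $z'$ at $D$, written $z\to z'$, if
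\[
T_{D-e_a}(z)>T_{D-e_a}(z').
\]
A row of a bag is \emph{excluded} if it beats at least $k$ rows of the bag. This says exactly that its label is missed when it is the query. By exchangeability,
\begin{equation}\label{eq:roles}
N\Pr\{Y_*\notin C_E\}=\E\,\#\{\text{excluded rows}\}.
\end{equation}
A \emph{cycle of length $r\geq2$} is a sequence $z_1\to\dots\to z_r\to z_1$ of rows with distinct labels, all at the same count vector $D$ of total $N$. Indices along cycles are taken modulo $r$.

Only finitely many count vectors have total $n$. With a free base, a row of any class can therefore be placed strictly above, or strictly below, any finite set of rows for all $c$ at once. We use this repeatedly.

\begin{lemma}[Reduction to bags]\label{lem:bags}
Let $M(D)$ be the largest number of excluded rows in a bag with counts $D$. Then
\[
N\mex=\max_DM(D),\qquad N\miid=\max_\pi\E_{D\sim\Mult(N,\pi)}M(D).
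\]
With a free base, $M(D)\geq L$ for every $D$.
\end{lemma}
\begin{proof}
Both upper bounds follow from \eqref{eq:roles}. Fix a maximizing bag for each $D$. A uniformly permuted maximizing bag attains the first bound.

For the second, draw labels iid from $\pi$ and let $X_i=(Y_i,U_i)$ with independent uniform $U_i$. The pooled features determine $D$ and the rank of each $U_i$ within its class. Give the observation of rank $j$ in class $h$ the $j$th class-$h$ mark of the maximizing bag for $D$. This assignment is equivariant and produces that bag almost surely.

For the last claim, choose marks for any $k$ of the $N$ labels and place the other $L$ rows above those $k$.
\end{proof}

\subsection{A cycle criterion and its closed forms}
For a location rule, define the gain from transferring a count from class $a$ to class $b$ by
\[
\gamma_D(a,b)=\sup_v\{\Gamma_b(v,D-e_b)-\Gamma_b(v,D-e_a)\}\in(-\infty,\infty].
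\]
For classes $a\neq b$ and counts $i,j\geq1$, call $(a,b,i,j)$ a \emph{conflict} of a separable rule if some marks $v,v'$ satisfy
\begin{equation}\label{eq:sep}
\phi_a(v,i-1)>\phi_b(v',j)\quad\text{and}\quad\phi_b(v',j-1)>\phi_a(v,i).
\end{equation}
For a normalized rule, put $\rho_h(m)=f_h(m)/f_h(m-1)$ and call $(a,b,i,j)$ a conflict if
\begin{equation}\label{eq:norm}
\rho_a(i)\rho_b(j)>1\quad(K=2),\qquad
\rho_a(i)\rho_b(j)\max\{\rho_a(i),\rho_b(j)\}>1\quad(K\geq3).
\end{equation}
A conflict is \emph{reachable} if some $D$ of total $N$ has $D_a=i$ and $D_b=j$. This means $i+j=N$ when $K=2$, and $i+j\leq N$ when $K\geq3$.

\begin{theorem}[Exact validity criterion]\label{thm:main}
Fix any $K\geq2$, $n\geq1$, and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Every rule with no cycle of length at most $L+1$ satisfies $\mex\leq L/N$.
\item[(b)] For a rule with a free base, the following are equivalent: it has no cycle of length at most $L+1$; it is valid; $\miid\leq L/N$.
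\item[(c)] A location rule is valid if and only if
\begin{equation}\label{eq:sum}
\sum_{t=1}^r\gamma_D(a_t,a_{t+1})\leq0
\end{equation}
for every $D$ of total $N$ and all distinct $a_1,\dots,a_r$ in its support with $2\leq r\leq L+1$.
\item[(d)] Let $L\geq1$. A normalized rule, or a separable rule with a free base, is valid if and only if it has no reachable conflict. A cycle of length two on the classes $a,b$ exists at $D$ exactly when $(a,b,D_a,D_b)$ is a conflict.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that a bag has at least $L+1$ excluded rows, and select exactly $L+1$ of them. Only $k-1$ rows are unselected, so every selected row beats another selected row. The selected rows therefore contain a directed cycle. Take a shortest one, $z_1\to\dots\to z_r\to z_1$, so that $2\leq r\leq L+1$.

Suppose that $z_t$ and $z_u$ share a label $h$, with $t\neq u$. Order them so that $T_{D-e_h}(z_t)\geq T_{D-e_h}(z_u)$. Then $z_t\to z_{u+1}$, and $u+1\neq t$ because no row beats itself. This gives a shorter cycle that omits $z_u$, which is impossible. The labels are thus distinct, contrary to the hypothesis. Hence $M(D)\leq L$ for all $D$, and Lemma~\ref{lem:bags} applies.

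(b) By (a), the first statement implies the other two. Conversely, take a cycle of length $r\leq L+1$ at $D$. A bag with counts $D$ needs $N-r$ further rows. Place $k-1$ of them below the whole cycle and the remaining $L+1-r$ above it. Each cycle row beats the $k-1$ low rows and its successor. Each high row beats at least $k-1+r$ rows. Thus $M(D)\geq L+1$, and $\mex\geq(L+1)/N>\alpha$. Uniform iid labels give this $D$ positive probability, while $M\geq L$ everywhere. Lemma~\ref{lem:bags} therefore gives $\miid>L/N$.

(c) Fix distinct labels $a_t$ and marks $(s_t,v_t)$. The relation $z_t\to z_{t+1}$ reads
\[
s_t-s_{t+1}+\delta_t>0,\qquad
\delta_t=\Gamma_{a_t}(v_t,D-e_{a_t})-\Gamma_{a_{t+1}}(v_{t+1},D-e_{a_t}).
\]
Summing shows that a cycle requires the mean $\bar\delta$ of the $\delta_t$ to be positive. If it is positive, the choice $s_{t+1}=s_t+\delta_t-\bar\delta$ is consistent around the cycle and satisfies every inequality. Now regroup:
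\[
\sum_t\delta_t=\sum_t\bigl\{\Gamma_{a_{t+1}}(v_{t+1},D-e_{a_{t+1}})-\Gamma_{a_{t+1}}(v_{t+1},D-e_{a_t})\bigr\}.
\]
Each $v_t$ occurs in one summand, so the supremum over marks is the left side of \eqref{eq:sum}. A cycle through these labels exists exactly when that side is positive. Apply (b).

(d) Since $L+1\geq2$, it suffices to identify the cycles of length two and to show that every cycle yields one.

For a separable rule, \eqref{eq:sep} is the definition of a cycle of length two. Given any cycle $z_t=(v_t,a_t)$, put $x_t=\phi_{a_t}(v_t,D_{a_t}-1)$ and $y_t=\phi_{a_t}(v_t,D_{a_t})$. Then $x_t>y_{t+1}$ for all $t$. Choose $t$ to minimize $y_t$. We get $x_{t+1}>y_{t+2}\geq y_t$, so $z_t$ and $z_{t+1}$ beat each other.

For a normalized rule, put $u_h=\log\rho_h(D_h)$. By \eqref{eq:odds},
\[
\Gamma_b(v,D-e_b)-\Gamma_b(v,D-e_a)=u_b+\log\{1+\vartheta(e^{u_a}-1)\},
\]
where $\vartheta$ is the share of class $a$ in $\sum_{l\neq b}A_lf_l(c_l)$ at $c=D-e_a$. If $K=2$, then $\vartheta=1$ and $\gamma_D(a,b)=u_a+u_b$. All cycles then have length two, which gives the first formula in \eqref{eq:norm}.

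If $K\geq3$, then $\vartheta$ ranges over $(0,1)$ and $\gamma_D(a,b)=u_b+\max(u_a,0)$. The sum in \eqref{eq:sum} equals $\sum_t\psi(u_{a_t})$, where $\psi(u)=\max(u,2u)$. When this sum is positive, so is the sum of its two largest terms, and a cycle of length two exists. Finally, $\psi(u)+\psi(u')$ is the maximum of $u+u'$, $2u+u'$, $u+2u'$, and $2u+2u'$. It is positive exactly when one of the middle two is, because those two sum to $3(u+u')$. This is the second formula in \eqref{eq:norm}.
\end{proof}

\paragraph{Relation to the transfer condition.} In our notation, the condition of \citet{chopra2026} is $\Psi_b(v,D-e_a)\geq\Psi_b(v,D-e_b)$. Under it, $z\to z'$ with labels $a,b$ implies $T_{D-e_a}(z)>T_{D-e_b}(z')$. The leave-self-out score then decreases along every edge, so there are no cycles of any length. The earlier coverage guarantee is thus a special case of (a). For location rules, the transfer condition says that every term of \eqref{eq:sum} is nonpositive.

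\paragraph{Scope.} Theorem~\ref{thm:main} concerns a single sample size, so the maps may depend on $n$, on $\alpha$, and on the class. Part (a) uses only exchangeability of the $N$ rows. It also holds conditionally on independent fits or further query features whenever that exchangeability is retained. The bound $L/N$ is the usual conformal error bound, and it equals $\alpha$ when $N\alpha$ is an integer.

\subsection{Coupled penalties and why cycle length matters}\label{sec:convex}
Consider the score $s+G_h(c)$, and put $c^t=D-e_{a_t}$. Since $c^{t+1}-c^t=e_{a_t}-e_{a_{t+1}}$, condition \eqref{eq:sum} becomes
\[
\sum_{t=1}^r\langle G(c^t),\,c^{t+1}-c^t\rangle\leq0 .
\]
This is the cyclic monotonicity of \citet{rockafellar1966}, restricted to neighboring count vectors. Suppose that $G(c)$ is a subgradient at $c$ of a convex function $\Omega$. Each term is then at most $\Omega(c^{t+1})-\Omega(c^t)$, and the sum telescopes. Hence \emph{every subgradient penalty is valid at every $n$ and $\alpha$}.

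For a linear penalty $G(c)=Wc$, the gains are $\gamma_D(a,b)=W_{ba}-W_{bb}$. Any symmetric positive semidefinite $W$ is valid, such as a Gram matrix of class embeddings. The transfer condition fails as soon as some $W_{ba}$ exceeds $W_{bb}$.

The cutoff $L+1$ cannot be replaced by a fixed length. Let $W_{hh}=0$ and $W_{h+1,h}=1$, with indices modulo $K$, and let all other entries be $2-K$. The sequence $1,2,\dots,K$ has gain sum $K$. A sequence of $r<K$ distinct labels has a step other than $h\mapsto h+1$, so its sum is at most $(r-1)+(2-K)\leq0$. This rule is therefore valid exactly when $L\leq K-2$. The case $K=3$ is Section~\ref{sec:toy}.

\section{Independent sampling has the same boundary}\label{sec:iid}
The iid law in Lemma~\ref{lem:bags} uses pooled features to adapt the marks to the realized counts. Rowwise marks cannot do this. We instead use two rare kinds of rows, whose relative order matters only when both lie at the threshold.

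\begin{lemma}[Two rare rows]\label{lem:probe}
Suppose that a rule has a free base, $L\geq1$, and $\mrow\leq L/N$. Let $z,z'$ be rows with labels $a\neq b$, and let $p,q$ be probability vectors on the classes. Put
\[
D=e_a+e_b+\Mult(L-1,p)+\Mult(k-1,q),
\]
with independent summands. Then
\begin{equation}\label{eq:probe}
\Pr\{z\to z'\text{ at }D\}+\Pr\{z'\to z\text{ at }D\}\leq1 .
\end{equation}
\end{lemma}
\begin{proof}
A \emph{band} is a set of rows $(v^s,h)$ with $s$ in a nondegenerate compact interval, equipped with the uniform law on $s$. Choose a \emph{probe} band around each of $z$ and $z'$. Make them so short that every strict inequality between $T_c(z)$ and $T_c(z')$ persists throughout the two bands. Next choose one \emph{high} band for each class, each strictly above all earlier bands for every $c$. Then choose one \emph{low} band for each class, each strictly below all earlier bands. These choices are possible because the scores of a band lie in a compact subset of $I$.

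Give each probe band mass $\epsilon$. Give the high and low bands of class $h$ masses $(\frac12-\epsilon)p_h$ and $(\frac12-\epsilon)q_h$. Draw $N$ rows iid from this mixture, with each row's mark recorded in its own feature. Almost surely, any two rows are strictly ordered in the same way for all $c$, unless they come from different probe bands. A bag that misses one of the probe bands therefore has exactly $L$ excluded rows.

Now suppose that the bag has exactly one row from each probe band, and $H$ high rows. The high rows beat $N-1,\dots,N-H$ rows, and the low rows beat $N-H-3,\dots,0$ rows. Each probe beats the $N-H-2$ low rows and possibly the other probe.
\begin{itemize}
\item If $H\geq L$, only the top $L$ high rows are excluded.
\item If $H\leq L-2$, the high rows, both probes, and $L-H-2$ low rows are excluded. The total is again $L$.
\item If $H=L-1$, the high rows are excluded, no low row is, and a probe is excluded exactly when it beats the other probe.
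\end{itemize}
The last case has probability $\kappa\epsilon^2+O(\epsilon^3)$, where $\kappa=N(N-1)\binom{N-2}{L-1}2^{2-N}$. Given this case, the counts have the law of $D$. Bags with three or more probes have probability $O(\epsilon^3)$. If $\Sigma$ is the left side of \eqref{eq:probe}, then \eqref{eq:roles} gives
\[
N\mrow\geq L+\kappa\epsilon^2(\Sigma-1)-O(\epsilon^3).
\]
Letting $\epsilon\to0$ shows that $\Sigma\leq1$.
\end{proof}

Call a common map \emph{monotone} if $\phi(v,m)$ is nondecreasing in $m$ for every $v$, or, in the normalized case, if $f$ is nonincreasing. A common map is monotone exactly when it has no conflict. Indeed, a wrong step from $m-1$ to $m$ is a conflict with $i=j=m$. Conversely, adding the inequalities in \eqref{eq:sep} exhibits a downward step, and \eqref{eq:norm} forces some ratio above one.

\begin{theorem}[Boundaries under iid sampling]\label{thm:iid}
Consider a normalized rule, or a separable rule with a free base, whose maps do not depend on $n$ or $\alpha$.
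\begin{enumerate}
\item[(a)] For $K\geq2$, the following are equivalent: there is no conflict; $\mex\leq\alpha$ for all $n$ and $\alpha$; $\mrow\leq\alpha$ for all $n$ and $\alpha$.
\item[(b)] For $K\geq3$ and any one $\alpha\in(0,1)$, the following are equivalent: there is no conflict; $\mex\leq\alpha$ for all $n$; $\miid\leq\alpha$ for all $n$.
\item[(c)] For $K\geq3$ and any one $\alpha\in(0,1)$, a common map is monotone if and only if $\mrow\leq L/N$ for all $n$. When $1/\alpha$ is an integer, this is also equivalent to $\mrow\leq\alpha$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Without a conflict, Theorem~\ref{thm:main} gives $\mrow\leq\miid\leq\mex\leq L/N\leq\alpha$ at every $n$ and $\alpha$. It remains to prove the converses.

(a) Given a conflict $(a,b,i,j)$, take $N=i+j$ and $\alpha=i/N$, so that $L=i$ and $k=j$. In Lemma~\ref{lem:probe}, the choice $p=e_a$, $q=e_b$ gives $D=ie_a+je_b$ with probability one. The cycle of length two at this $D$ makes the left side of \eqref{eq:probe} equal to two. Hence $\mrow>L/N=\alpha$.

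(b) Given a conflict, put $\pi_a=i/N$ and $\pi_b=j/N$, and give the remaining mass to a third class. As $N\to\infty$,
\[
\Pr\{D_a=i,\ D_b=j\}\longrightarrow\eta=\frac{e^{-i}i^i}{i!}\cdot\frac{e^{-j}j^j}{j!}>0 .
\]
For large $N$ we have $L\geq1$. The proof of Theorem~\ref{thm:main}(b) then gives $M(D)\geq L+1$ on this event, and $M(D)\geq L$ elsewhere. By Lemma~\ref{lem:bags}, $N\miid\geq L+\eta/2$ for all large $N$. There are arbitrarily large $N$ with $N\alpha-L<\eta/2$: use multiples of the denominator if $\alpha$ is rational, and density of the fractional parts otherwise. For these $N$, $\miid>\alpha$.

(c) First let the map be separable, with $x=\phi(v,m)<\phi(v,m-1)=x'$. Choose $N$ with $\min(L,k)=m$. Such an $N$ exists because this minimum starts at zero, increases in steps of at most one, and is unbounded. If $1/\alpha$ is an integer, take $N=m/\alpha$, for which $L/N=\alpha$. Both claims follow once we violate \eqref{eq:probe} at this $N$.

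Put $\ell=\max(L,k)\geq m$ and fix distinct classes $a,b,d$. In Lemma~\ref{lem:probe}, concentrate the multinomial of size $m-1$ on $a$. Let the other give probability $t$ to $b$ and $1-t$ to $d$. Then
\[
D_a=m,\qquad D_b=J+1,\qquad J\sim\Bin(\ell-1,t).
\]
Take $z=(v,a)$ and $z'=(v^s,b)$, and write $y_j=\phi(v^s,j)$. For small $s>0$ we have $x<y_m<x'<y_{m-1}$. Here $z\to z'$ means $y_{J+1}<x'$, and $z'\to z$ means $y_J>x$. So \eqref{eq:probe} asserts that $B(t)\leq0$, where
\[
B(t)=\sum_{j=0}^{\ell-1}w_j\binom{\ell-1}{j}t^j(1-t)^{\ell-1-j},\qquad
w_j=\ind\{y_{j+1}<x'\}+\ind\{y_j>x\}-1 .
\]

We count the indicators in $\sum_jw_j$. For $1\leq j\leq\ell-1$, both $\ind\{y_j<x'\}$ and $\ind\{y_j>x\}$ occur, and at least one of them equals one because $x<x'$. If $m<\ell$, both equal one at $j=m$. If $m=\ell$, the further indicator $\ind\{y_\ell<x'\}$ equals one. In either case the indicators total at least $\ell$. Each binomial term integrates to $1/\ell$, so
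\[
\int_0^1B(t)\,dt=\frac1\ell\sum_{j=0}^{\ell-1}w_j\geq0 .
\]
The polynomial $B$ is not zero, since $w_{m-1}=1$ and the Bernstein polynomials are linearly independent. Hence $B(t)>0$ for some $t\in[0,1]$, which violates \eqref{eq:probe}.

Now let the rule be normalized, with $f(m)>f(m-1)$. Apply the preceding argument to $\phi(s,j)=s-\log f(j)$. It yields rows $(s,a)$ and $(s',b)$, and a law of $D$, that violate \eqref{eq:probe}. Define a normalized row $z$ of class $a$ by $A_a=e^{-s}$, $A_d=1$, and all other entries equal to $\delta$. Define $z'$ of class $b$ in the same way from $s'$. By \eqref{eq:odds}, for every $c$,
\[
T_c(z)-T_c(z')\longrightarrow\phi(s,c_a)-\phi(s',c_b)\qquad(\delta\to0),
\]
because the two terms $\log f(c_d)$ cancel. For small $\delta$, all of the finitely many strict comparisons persist, and so does the violation.
\end{proof}

\paragraph{The hypotheses are needed.} Let $K\alpha<1$ and take $\phi(v,m)=\ind\{m\neq1\}$, which is not monotone and has no free base. If $L=0$, nothing is excluded. If $L\geq1$, the largest class of a bag has at least $N/K>L$ rows, hence at least two. No row beats a member of that class: its classmates tie with it, and for any other query it has the maximal score. Every row thus beats fewer than $k$ rows, and coverage is one. For separable maps without a free base, the range $K\alpha\geq1$ in \citet{chopra2026} is therefore optimal.

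Next let $K=2$ and $\alpha<1/2$, and take $f(0)=1$ and $f(m)=2^{2-m}$ for $m\geq1$. Its only conflicts have $i=j=1$. They are reachable only at $N=2$, where $L=0$, so this nonmonotone rule is valid at every $n$. The case $K=2$, $\alpha\geq1/2$ is covered by the earlier converse. Thus ``valid at every $n$ if and only if $f$ is nonincreasing'' is true exactly when $K\geq3$ or $\alpha\geq1/2$.

\subsection{Two classes and a stochastic criterion}
For $K=2$, consider any score $s+G_h(c)$. This includes every normalized rule, with $s=\log(A_{3-h}/A_h)$. Comparisons depend on the counts only through
\[
\theta(i)=G_1(i,n-i)-G_2(i,n-i),\qquad 0\leq i\leq n .
\]
In this case the necessary condition \eqref{eq:probe} is also sufficient.

\begin{theorem}[Exact rowwise criterion for two classes]\label{thm:two}
Fix $n$ and $\alpha$ with $L\geq1$. The rule is valid if and only if $\theta$ is nondecreasing. It satisfies $\mrow\leq L/N$ if and only if
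\begin{equation}\label{eq:stoch}
\Pr\{\theta(J)>t\}\leq\Pr\{\theta(J+1)>t\}
\end{equation}
for all $t\in\R$ and all independent sums $J=\Bin(L-1,p)+\Bin(k-1,q)$ with $p,q\in[0,1]$.
\end{theorem}
\begin{proof}
Let $z=(-t,1)$, $z'=(0,2)$, and $D_1=J+1$. Then $z\to z'$ means $\theta(J)>t$, and $z'\to z$ means $\theta(J+1)<t$. Every pair of rows from different classes has this form up to a common shift. A cycle therefore exists exactly when $\theta$ has a downward step, and Theorem~\ref{thm:main} gives the first claim. If $\mrow\leq L/N$, Lemma~\ref{lem:probe} gives \eqref{eq:stoch} whenever $t$ is not a value of $\theta$. Right continuity extends it to all $t$.

Conversely, assume \eqref{eq:stoch}. Suppose first that $s$ has a density within each class. Define the $t$-value of a row as $s+t\ind\{Y=1\}$, and let $R(t)$ count the class-$1$ rows among the $L$ largest $t$-values. A query of class $1$ is ranked at $t=\theta(D_1-1)$, and one of class $2$ at $t=\theta(D_1)$. Almost surely there are no ties at these values. If both classes occur, the number of excluded rows is therefore
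\[
L+R(\theta(D_1-1))-R(\theta(D_1)),
\]
and otherwise it is $L$.

Call an ordered pair $(i,j)$ \emph{pivotal} if $Y_i=1$, $Y_j=2$, and, at $t=s_j-s_i$, exactly $L-1$ of the other rows have $t$-value above $s_j$. Almost surely these differences are distinct, and $R$ is a step function with one upward unit jump for each pivotal pair. The number of excluded rows minus $L$ thus equals
\[
\sum_{(i,j)\ \text{pivotal}}\bigl[\ind\{\theta(D_1-1)>s_j-s_i\}-\ind\{\theta(D_1)>s_j-s_i\}\bigr].
\]
Condition on rows $i$ and $j$ and on their being pivotal. The other rows were iid, and now $L-1$ of them have $t$-value above $s_j$ and $k-1$ below. So $D_1-1$ has the law of $J$, where $p$ and $q$ are the conditional probabilities of class $1$ above and below $s_j$. By \eqref{eq:stoch}, each pair contributes a nonpositive expectation. Equation \eqref{eq:roles} bounds the miscoverage by $L/N$.

For a general law, add independent noise $\sigma\xi_i$ to each $s_i$, with $\xi_i$ standard normal. Exclusion is certified by finitely many strict inequalities, so it persists for all small $\sigma$. Fatou's lemma transfers the bound to $\sigma=0$.
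\end{proof}

\paragraph{A rule that only independence protects.} Let $K=2$ and $\alpha=1/10$. Let a common $f$ halve at every step, except that $f(5)=2f(4)$. Then $\theta(i)-\theta(i-1)=-2\log\{\rho(i)\rho(N-i)\}$, which is negative only when $N=10$ and $i=5$. At that sample size $L=1$, and some exchangeable law has coverage at most $80\%$.

For $N=10$, $\theta$ is an increasing affine image of $(0,1,2,3,4,3,4,5,6,7)$, and $J\sim\Bin(8,q)$. The only set $\{\theta>t\}$ that is not an upper interval is $\{4,6,7,8,9\}$. So \eqref{eq:stoch} reduces to $\Pr\{J=4\}\leq\Pr\{J=3\}+\Pr\{J=5\}$, which follows from $70q(1-q)\leq56\{q^2+(1-q)^2\}$. This rule has coverage at least $90\%$ for every $n$ and every iid law with rowwise marks. In particular, $\mrow$ cannot replace $\miid$ in Theorem~\ref{thm:main}(b).

\section{Applying the cycle criterion}
Assume $L\geq1$ throughout this section. Theorem~\ref{thm:main}(d) decides validity of class-specific weights from their step ratios alone. For example, let $f_1(m)=2^m$ and $f_h(m)=\beta^{-m}$ for $h\geq2$, with $\beta\geq1$. The transfer condition fails for every $\beta$. With two classes the rule is valid exactly when $\beta\geq2$. With three or more it is valid exactly when $\beta\geq4$.

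The penalty $s+g_h(c_h)$ is valid exactly when
\[
g_a(i)-g_a(i-1)+g_b(j)-g_b(j-1)\geq0
\]
for all $a\neq b$ and all reachable $(i,j)$. One class may therefore decrease if the others compensate. Compensation is impossible for $s+w\,g_h(c_h)$ when $w\geq0$ is an unrestricted part of the mark, since a row with $w=0$ has no step. That rule is valid exactly when each $g_h$ is nondecreasing on $\{0,\dots,n\}$.

A cycle has at most $K$ rows. For a rule with a free base, validity at one level with $N\alpha\geq K-1$ therefore implies validity at every level for the same $n$. For the rules in Theorem~\ref{thm:main}(d), one level with $N\alpha\geq1$ is enough.

\section{How much coverage can be lost?}
The sampling models share the boundaries of Theorem~\ref{thm:iid}, but they allow losses of very different sizes.

\begin{proposition}[Worst-case miscoverage]\label{prop:worst}
Every rule satisfies
\[
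\mex\leq\min\{1,KL/N\},\qquad \miid\leq\frac KN\,\E\min\{L,\Bin(N,1/K)\}.
\]
Both are equalities for every normalized rule with strictly increasing weights, including $f(m)=m+1$. For every rule, the miscoverage $\mu$ under any iid law with rowwise marks satisfies
\[
\mu\leq\frac Ln+\sqrt{\frac{(K-1)\mu(1-\mu)}{n}} .
\]
\end{proposition}
\begin{proof}
All queries of class $h$ are ranked by the same function $T_{D-e_h}$, so at most $L$ of them are excluded. Hence $M(D)\leq\sum_h\min(D_h,L)$. The maximum of this sum over $D$ is $\min(N,KL)$. The function $p\mapsto\E\min\{L,\Bin(N,p)\}$ is concave, because its derivative $N\Pr\{\Bin(n,p)<L\}$ is nonincreasing. The expectation of the sum is therefore largest for uniform labels. Lemma~\ref{lem:bags} gives the first two bounds.

Suppose the weights are strictly increasing. In each class $h$, select $\min(D_h,L)$ rows and give them score zero in \eqref{eq:odds} evaluated at the full counts $D$. Give all other rows negative scores for every $c$. Passing from $D$ to $D-e_h$ lowers the weight of class $h$. The selected rows of that class then have positive scores, and all other rows have negative scores. Every selected row is excluded, so $M(D)=\sum_h\min(D_h,L)$ and both bounds are attained.

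For rowwise marks, condition on the calibration labels. Let $\beta_h(c)$ be the probability that an independent query of class $h$ is missed. Swapping this query with a calibration row of class $h$ preserves the joint law and the counts. So $\beta_h(c)$ is at most the probability that this calibration row has at least $k-1$ calibration scores strictly below it. At most $n-(k-1)=L$ calibration rows have that property, and thus $\sum_hc_h\beta_h(c)\leq L$.

Let $\pi$ be the label law, and sum only over classes with $\pi_h>0$. We have $\mu=\E\sum_h\pi_h\beta_h(c)$ and $\sum_h(n\pi_h-c_h)=0$. By Cauchy--Schwarz,
\[
n\mu-L\leq\E\sum_h(n\pi_h-c_h)(\beta_h-\mu)
\leq\Bigl\{\sum_h\frac{\operatorname{Var}c_h}{\pi_h}\Bigr\}^{1/2}\Bigl\{\E\sum_h\pi_h(\beta_h-\mu)^2\Bigr\}^{1/2}.
\]
The first bracket is at most $n(K-1)$. The second is at most $\mu(1-\mu)$, since $0\leq\beta_h\leq1$.
\end{proof}

Zero coverage is possible exactly when $KL\geq N$. This explains the condition $K\alpha\geq1$ in the earlier converses, whose witnesses have zero coverage. For fixed $K>1/\alpha$ and increasing weights, $\miid\to1$ as $n\to\infty$. The same limit was exhibited by the transport example of \citet{chopra2026}, and Proposition~\ref{prop:worst} gives the exact worst case at each $n$. It also shows that such a collapse needs pooled features: with rowwise marks, every rule has miscoverage at most $\alpha+O(\sqrt{K/n})$.

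\section{Related work, limitations, and conclusion}
The closest work is \citet{chopra2026}, from which we take the model, the separable and normalized families, and the use of permuted bags as witnesses. That paper proves coverage by containing a full conformal set \citep{shafer2008}. \citet{waldron2026} uses monotonicity and a similar containment for aggregated one-shot predictors. Counting wins in a matrix of pairwise comparisons comes from the jackknife+ \citep{barber2021} and also underlies the tournament correction of \citet{bhattacharyya2026}. Those matrices have no cycles of length two, which yields coverage $1-2\alpha$. Theorem~\ref{thm:main} identifies the cycles that must be absent for count reuse to reach $1-\alpha$.

\paragraph{Other characterizations.} Universality theorems compare valid predictors with conformal ones, under exchangeability \citep{tibshirani2026} or iid sampling \citep{vovk2025}. Our question is whether a given score is valid in the first place. Acyclicity as a test for consistency with a single ordering is classical in revealed preference \citep{houthakker1950}. The cycle-sum argument in Theorem~\ref{thm:main}(c) is the standard one for cyclic monotonicity \citep{rockafellar1966,rochet1987}. \citet{zeng2025} bound the coverage error caused by tuning parameters on calibration data, and the last bound of Proposition~\ref{prop:worst} is in that spirit.

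\paragraph{Limitations.} Our converses need a free base. They do not cover, for example, an additive penalty whose base score is confined to a bounded interval, although sufficiency still holds there. For rowwise marks at one fixed $(n,\alpha)$ with $K\geq3$, we have a sufficient condition and the necessary condition \eqref{eq:probe}, but no exact criterion. When $1/\alpha$ is not an integer, Theorem~\ref{thm:iid}(c) refers to coverage $k/N$, which can exceed $1-\alpha$ by less than $1/N$. The deficits produced by Lemma~\ref{lem:probe} may be very small, and we do not claim that the rowwise bound in Proposition~\ref{prop:worst} is sharp. We make no claim about set size.

For rules with a free base, validity of count reuse is decided at each sample size and level by cycles of length at most $L+1$. The valid class is strictly larger than the one given by the transfer condition. For shared maps on three or more classes, monotonicity remains the boundary at every level, even when the data are independent.

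\end{document}
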